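\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\nindep}{\not\!\perp\!\!\!\perp}

\title{Without faithfulness, removing one summation can require\\
exponentially many independence tests}
\author{Claude}
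\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The procedure of \cite{lhi} (LHI) decides with linearly many independence tests whether
joins and insertions remove a summation from a product of minimal terms. It is stated for
distributions faithful to a graph, but remains valid for every positive distribution when the tests
are answered, exactly, by the distribution itself. We prove that in this setting stronger forms of
completeness cost exponentially many tests. For all large $n$ we construct a positive distribution
of one ternary and $n-1$ binary variables whose independences remove the single summation of the
back-door formula, by the rules of LHI used in both directions. Yet a procedure that removes it, and
is sound for all positive distributions, must make at least $2^n/n^3$ tests, even if it is told which
tests to make. We also show that completeness over the orders of $k$ eliminations costs $2^{k-1}-1$
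tests, already for distributions faithful to an unknown graph in which two vertices are recorded as
one variable, and that a single join costs $\Omega(2^n/\sqrt n)$ tests when zeros are allowed. The
three bounds are optimal up to polynomial factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the effect of an intervention is identifiable in a causal diagram, the ID algorithm
\cite{shpitserpearl} writes it in terms of observed conditional distributions, called \emph{terms},
combined by products, ratios and summations. Conditional independences often make some of the
summations unnecessary. This paper asks how many independences must be checked before a summation
can be removed.

One formula is enough to pose the question. In a complete directed graph whose order begins with
$Z<X<Y$, ID returns for $P(Y\mid\hat X)$ the back-door formula
\begin{equation}\label{eq:F}
  F=\sum_Z P(Z)\,P(Y\mid X,Z).
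\end{equation}
If $X\indep Z$, the two terms \emph{join} into $P(Y,Z\mid X)$, and $F=P(Y\mid X)$. A variable $M$
that does not occur in the formula can lead to the same result. If $Y\indep Z\mid X,M$ and
$X\indep M\mid Z$ and $X\indep M$, then
\begin{equation}\label{eq:detour}
  F=\sum_{Z,M}P(Z)\,P(M\mid X,Z)\,P(Y\mid X,M)=\sum_M P(M)\,P(Y\mid X,M)=P(Y\mid X).
\end{equation}
This exchange of one adjustment set for another is a known sufficient condition for confounding
equivalence \cite{pearlpaz}. It adds a summation before it removes any.

Tikka and Karvanen \cite{tk} eliminate summations by joins and by the \emph{insertion} of missing
factors, searching a power set at each step. Lodato, Hiranandani and Iyer \cite{lhi} show that the
search is unnecessary when the terms are \emph{minimal}, that is, carry no superfluous condition.
Their procedure decides an elimination with at most $2n$ tests on $n$ variables, and succeeds
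whenever joins and insertions can. They leave two improvements open: choosing the order of several
eliminations, and completeness among all rewritings by conditional independences, which they
conjecture for the independences of a graph.

LHI assume that the distribution $P$ is positive and faithful to the graph. Faithfulness serves only
to answer the tests by d-separation and to make the initial terms minimal. The proofs of their
Theorem~3.1, Lemma~4.1, Proposition~5.1 and Corollary~6.1 apply to minimal terms of any positive $P$
whose independences can be queried. We study how far such a procedure can be improved.

Our main result is that completeness among rewritings requires $2^n/n^3$ tests, already for
\eqref{eq:F} with $Z$ ternary and all other variables binary (Theorem~\ref{thm:main}). No better
search strategy can help, because the bound holds for the number of tests needed to \emph{justify}
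the removal: after fewer tests, some positive distribution agrees with every answer and makes the
removal wrong. By contrast, if $X$ and $Z$ are both binary, two tests decide whether
$F=P(Y\mid X)$. Two simpler bounds concern joins and insertions alone. Finding out whether some order
removes all of $k$ summations requires $2^{k-1}-1$ tests, even if faithfulness fails only through the
merging of two vertices (Theorem~\ref{thm:order}). If positivity is dropped as well, deciding one join
requires $\Omega(2^n/\sqrt n)$ tests (Theorem~\ref{thm:zeros}).

We know of no earlier lower bound on the tests needed for simplification. Exponential bounds are
known for learning a graph \cite{fzu}, and Theorem~\ref{thm:order} uses the familiar device of hiding
a separating set. Closest to the main result are the inference rules of Studen\'y \cite{studeny},
which have linearly many indispensable premises, and the exponentially long semigraphoid derivations
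of Mat\'u\v{s} \cite{matus}. In both the conclusion is itself an independence, which in our model
costs one test. From \cite{studeny} we take the idea of violating one premise at a time. Our
distributions are expanded in parities around the uniform one, as in \cite{bahadur}, and satisfy a
Chapman--Kolmogorov identity without being Markov, a possibility illustrated by Feller \cite{feller}.

Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:chain} and~\ref{sec:dist} construct a
long chain of independences and the distributions that realise it, and Section~\ref{sec:main} proves
the main bound. Sections~\ref{sec:order} and~\ref{sec:zeros} treat orders and zeros, and
Section~\ref{sec:concl} concludes.

\section{Setting, tests and rewritings}
\label{sec:setting}

This section says what a procedure may do, and proves two lemmas used for the lower bounds.

All variables have finitely many states, and $P$ is positive except in Section~\ref{sec:zeros}. A
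\emph{test} is a statement $\Ab\indep\Bb\mid\Cb$ on disjoint sets, with $\Ab$ and $\Bb$ nonempty. Its
\emph{support} is $\Ab\cup\Bb\cup\Cb$, and it is \emph{elementary} when $\Ab$ and $\Bb$ are
singletons. By decomposition, weak union and contraction, a test holds if and only if
$A\indep B\mid\Cb'$ for all $A\in\Ab$, $B\in\Bb$ and
$\Cb\subseteq\Cb'\subseteq(\Ab\cup\Bb\cup\Cb)\setminus\{A,B\}$. The $\binom n2 2^{n-2}$ elementary
tests thus determine all the others, and no lower bound on tests can exceed this number.

Two expressions are \emph{equal for $P$} when they agree at all values of their free variables. A
summation-free expression equal to $F$ may therefore contain variables other than $X$ and $Y$,
including $Z$, as long as its value does not depend on them.

\begin{definition}
A \emph{rewriting} is a finite sequence of the following identities, each applied to a subexpression
in either direction:
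\begin{enumerate}[label=(\alph*),nosep]
  \item the rules (R1)--(R4) of \cite{lhi}: normalisation, extraction of a factor from a sum,
    reordering of products and sums, and marginalisation of a joint term;
  \item the chain rule, and multiplication and division by the same term;
  \item $P(\Ab\mid\Bb,\Cb)=P(\Ab\mid\Cb)$, where $\Ab\indep\Bb\mid\Cb$ holds in $P$. The rewriting
    then \emph{uses} this independence.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{procedure} is a deterministic algorithm that receives an expression and the variables with
their state spaces, adaptively asks whether tests hold in $P$, and returns an expression. It is
\emph{sound} when the returned expression equals the given one for every positive $P$. A test
\emph{separates} two distributions when it holds in exactly one of them.
\end{definition}

Binary variables take the values $\pm1$, and ternary ones the values $-1,0,1$. We describe a
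distribution by its \emph{density} with respect to the uniform one, so that margins are obtained by
averaging. The first lemma makes all tests uninformative outside a chosen family of sets.

\begin{lemma}[Masking]\label{lem:mask}
Let $p_1,\dots,p_r$ be positive densities of binary and ternary variables, and fix a family of sets of
variables, called \emph{windows}. There is a function $g$ such that every $p_i+g$ is a positive
density, has the same margin as $p_i$ on every window, and fails every test whose support lies in no
window.
\end{lemma}

\begin{proof}
Take $g=\sum_\Tb\gamma_\Tb\prod_{V\in\Tb}v$, the sum running over the sets $\Tb$ of at least two
variables that lie in no window. Every variable averages to zero, so $g$ does not change the margins
on the windows. Choose the $\gamma_\Tb$ in order of increasing $|\Tb|$, small enough to preserve
positivity. Later choices do not affect the margin on $\Tb$.

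By weak union it suffices to violate $A\indep B\mid\Tb\setminus\{A,B\}$ for all distinct $A,B\in\Tb$.
Set the other variables of $\Tb$ to $1$. At $a,b\in\{-1,1\}$ the margin has entries
$c_{ab}+\gamma_\Tb ab$ with $c_{ab}>0$, and their determinant is
$\det(c_{ab})+\gamma_\Tb\sum c_{ab}$. It vanishes for only one value of $\gamma_\Tb$, so finitely many
values have to be avoided.
\end{proof}

For $0<\eps<1/2$, a binary $X$ and a ternary $Z$, put
\[
  \rho(x,z):=1+\eps x(3z^2-2),\qquad \psi(-1):=1,\quad\psi(0):=-1,\quad\psi(1):=0 .
\]
For each $x$, the average over $z$ is $1$ for $\rho$, and $0$ for $z\rho$ and for $\psi$. The second
lemma describes a change of $F$ that no summation-free expression can follow.

\begin{lemma}\label{lem:free}
Let $p$ and $p'$ be positive densities such that $p'-p$ is $\psi(z)$ times a function free of $z$.
Suppose that their margins on $\{X,Y,Z\}$, with $Y$ binary, are $\rho\,(1+axyz)$ and
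$\rho\,(1+axyz)+by\psi$, where $b\ne0$. Then no summation-free expression equals $F$ for both.
\end{lemma}

\begin{proof}
In both distributions $(X,Z)$ has density $\rho$, and $Z$ is uniform. Hence $F=1/2$ for $p$, while for
$p'$
\[
  F=\frac12+\frac{by}{6}\sum_z\frac{\psi(z)}{\rho(x,z)}
   =\frac12+\frac{by}{6}\Bigl(\frac1{1+\eps x}-\frac1{1-2\eps x}\Bigr)\neq\frac12 .
\]
The margins of $p$ and $p'$ that omit $Z$ coincide, and those that contain $Z$ coincide at $z=1$. At
$z=1$ every term, and so every summation-free expression, has the same value for both.
\end{proof}

\begin{example}[the third state]\label{ex:small}
The density $\rho\,(1+\eps zm)(1+\eps xmy)$ satisfies the three independences behind
\eqref{eq:detour}. The term $P(y\mid x,z)=\frac12(1+\eps^2xyz)$ is minimal and $X\nindep Z$, so joins
and insertions do not eliminate $Z$, although a rewriting does. This cannot happen if $X$ and $Z$ are
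both binary. In that case
\[
  F-P(y\mid x)=\bigl(P(Z{=}1)-P(Z{=}1\mid x)\bigr)\bigl(P(y\mid x,Z{=}1)-P(y\mid x,Z{=}{-1})\bigr),
\]
and the first factor vanishes for both values of $x$ or for neither. Thus $F=P(Y\mid X)$ if and only
if $X\indep Z$ or $Y\indep Z\mid X$. A third state plays a similar part in the collapsibility of
contingency tables \cite{whittemore}.
\end{example}

\section{A chain of independences}
\label{sec:chain}

The first equality of \eqref{eq:detour} rests on the single independence $Y\indep Z\mid X,M$. This
section replaces it by a chain of exponential length.

Let $\Bb_0,\dots,\Bb_L$ be sets of variables other than $X$, $Y$ and $Z$, with $\Bb_L=\{M\}$. For
$0\le j<L$ write $\Ub_j:=\Bb_j\cup\Bb_{j+1}$ and $\Db_j:=\Bb_j\triangle\Bb_{j+1}$.

\begin{proposition}\label{prop:chain}
Suppose that
\begin{gather}
  Y\indep Z\mid X,\Bb_0,\qquad X\indep M\mid Z,\qquad X\indep M,\label{eq:ends}\\
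  Y\indep\Ub_j\setminus\Bb_j\mid X,\Bb_j,\qquad
  Z\indep\Ub_j\setminus\Bb_{j+1}\mid X,\Bb_{j+1}\qquad(0\le j<L).\label{eq:links}
\end{gather}
Then a rewriting turns $F$ into $P(Y\mid X)$.
\end{proposition}

\begin{proof}
Let $\Psi_j:=\sum_{\Bb_j}P(Y\mid X,\Bb_j)\,P(\Bb_j\mid X,Z)$. Undoing a marginalisation over $\Bb_0$
and using the first independence of \eqref{eq:ends} turns $P(Y\mid X,Z)$ into $\Psi_0$. Next,
\begin{align*}
  \Psi_j&=\sum_{\Ub_j}P(Y\mid X,\Ub_j)\,P(\Ub_j\mid X,Z)\\
  &=\sum_{\Ub_j}P(Y\mid X,\Ub_j)\,P(\Ub_j\setminus\Bb_{j+1}\mid X,\Bb_{j+1})\,P(\Bb_{j+1}\mid X,Z)
  =\Psi_{j+1}.
\end{align*}
The first equality undoes a marginalisation and uses the first independence of \eqref{eq:links}. The
second uses the chain rule and the other independence. The third joins the first two terms and sums
out $\Ub_j\setminus\Bb_{j+1}$. So $F$ becomes $\sum_ZP(Z)\Psi_L$, and the last two equalities of
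\eqref{eq:detour} complete the rewriting.
\end{proof}

We shall let each set $\Bb_j$ act as a single binary variable, its parity. To control the links one
at a time, the set $\Ub_j$ must not reveal the parities used by the other links.

\begin{proposition}\label{prop:sets}
For all large $n$ there is $L\ge2^n/n^3+1$ with the following property. In a set of $n-3$ variables
containing $M$, there are distinct nonempty subsets $\Bb_0,\dots,\Bb_L$, with $\Bb_L=\{M\}$ and
$M\notin\Bb_j$ for $j<L$, such that
\begin{enumerate}[label=(S\arabic*),nosep]
  \item $\Bb_i\subseteq\Ub_j$ only if $i\in\{j,j+1\}$;
  \item $\Db_i\subseteq\Ub_j$ only if $\Db_i=\Db_j$;
  \item $\Bb_0$ contains no $\Db_i$, and no $\Bb_i$ with $i\neq0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sets}. Condition (S2) allows many links to share the same
difference, and the construction uses this freedom to bring $L$ within a polynomial factor of $2^n$.

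\section{The distributions}
\label{sec:dist}

We now build a distribution $P$ that satisfies the whole chain and, for $0\le t\le L-2$, a
distribution $P_t$ in which the link $t$ is broken.

Fix the sets of Proposition~\ref{prop:sets}. The variable $Z$ is ternary and all others are binary.
Define
\[
  s_j:=\prod_{W\in\Bb_j}w\quad(j<L),\qquad s_L:=xm,\qquad d_j:=s_js_{j+1}\quad(j<L),
\]
and let $\mathcal D$ be the set of the functions $d_j$, each counted once. Apart from the factor $x$
in $s_L$ and $d_{L-1}$, these functions are the parities of the sets $\Bb_j$ and $\Db_j$. Only
$\Db_{L-1}$ contains $M$, so $\Db_i=\Db_j$ implies $d_i=d_j$. For real numbers
$\theta_0,\dots,\theta_L$ put $h_j:=\eps^{L+1-j}(xz\rho+\theta_j\psi)$ and
\begin{equation}\label{eq:density}
  p:=\rho\,\Bigl(1+\eps\sum_{d\in\mathcal D}d+y\sum_{j=0}^L\eps^{j+1}s_j\Bigr)
     +\sum_{j=0}^Lh_js_j+\eps h_0\,y .
\end{equation}
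For $P$ we take all $\theta_j=0$. For $P_t$ we take $\theta_j=\theta$ if $j\le t$ and $\theta_j=0$
otherwise, where $0<\theta\le1$. The function $p$ averages to one and tends uniformly to one as
$\eps\to0$. We fix $\eps$ so that all these densities are positive. The windows are
\[
  \Kb^0:=\{X,Y,Z\}\cup\Bb_0,\qquad \Kb^Y_j:=\{X,Y\}\cup\Ub_j,\qquad \Kb^Z_j:=\{X,Z\}\cup\Ub_j
  \qquad(0\le j<L).
\]

\begin{lemma}\label{lem:margins}
The margins of \eqref{eq:density} are
\begin{align}
  &(1+\eps ys_0)(\rho+h_0s_0) &&\text{on }\Kb^0,\label{eq:m0}\\
  &(1+\eps d_j)(1+\eps^{j+1}ys_j) &&\text{on }\Kb^Y_j,\label{eq:mY}\\
  &(1+\eps d_j)(\rho+h_{j+1}s_{j+1}) &&\text{on }\Kb^Z_j,\text{ provided }\theta_j=\theta_{j+1}.
  \label{eq:mZ}
\end{align}
In particular $P$ satisfies \eqref{eq:ends} and \eqref{eq:links}.
\end{lemma}

\begin{proof}
Every window contains $X$, so a function $s_i$ or $d_i$ survives the averaging exactly when $\Bb_i$
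or $\Db_i$ lies in the window. On $\Kb^0$ only $s_0$ survives, by (S3). This leaves
$\rho(1+\eps ys_0)+h_0s_0+\eps h_0y$, which is \eqref{eq:m0}. On the other windows only $s_j$,
$s_{j+1}$ and $d_j$ survive, by (S1) and (S2). Averaging over $z$ turns $\rho$ into $1$ and every
$h_i$ into $0$, and leaves $1+\eps d_j+\eps^{j+1}y(s_j+\eps s_{j+1})$. This is \eqref{eq:mY}, since
$d_js_j=s_{j+1}$. Averaging over $y$ instead leaves $\rho(1+\eps d_j)+h_js_j+h_{j+1}s_{j+1}$, which is
\eqref{eq:mZ} when $h_j=\eps h_{j+1}$.

The three factorisations give the first independence of \eqref{eq:ends} and those of
\eqref{eq:links}. Averaging \eqref{eq:mZ} with $j=L-1$ over $\Bb_{L-1}$ shows that $(X,Z,M)$ has
density $\rho+h_Ls_L=\rho\,(1+\eps zm)$. Hence $X\indep M\mid Z$, and averaging over $z$ gives
$X\indep M$.
\end{proof}

The distribution $P_t$ differs from $P$ on $\Kb^0$ and on every $\Kb^Z_j$ with $j\le t$. The next
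lemma shows that the tests can detect this only at $j=t$.

\begin{lemma}[The change is invisible]\label{lem:invisible}
Let $q$ be a positive density on a set $\Ub$ of binary variables not containing $X$, let $s$ be a
function of $\Ub$, and let $\alpha\neq0$. Suppose that
\[
  p_\theta:=q\,\bigl(\rho+\alpha(xz\rho+\theta\psi)\,s\bigr)
\]
is positive at $\theta=0$. Then for all sufficiently small $\theta$, the densities $p_\theta$ and $p_0$
on $\{X,Z\}\cup\Ub$ satisfy the same tests.
\end{lemma}

\begin{proof}
It suffices to consider elementary tests. One that fails at $\theta=0$ fails for small $\theta$ by
continuity. Take one that holds at $\theta=0$. If its support omits $Z$, the margin on the support does
not depend on $\theta$, and there is nothing to prove.

Otherwise let $\Cb$ be the part of the support in $\Ub$, let $q_\Cb$ be the margin of $q$, and let
$s_\Cb$ be the conditional expectation of $s$ given $\Cb$ under $q$. The margin on the support is
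\[
  \begin{array}{lll}
  q_\Cb\,\rho\,(1+\lambda s_\Cb), &\lambda=\alpha(xz+\theta\psi/\rho), &\text{if it contains }X,\\[2pt]
  q_\Cb\,(1+\lambda s_\Cb), &\lambda=\alpha(\eps z+\theta\psi), &\text{if it does not,}
  \end{array}
\]
because the averages of $\rho$ and $xz\rho$ over $x$ are $1$ and $\eps z(3z^2-2)=\eps z$. There are
three kinds of test.

\emph{Two variables of $\Cb$.} The test says that the $2\times2$ determinants of
$q_\Cb(1+\lambda s_\Cb)$ in these two variables vanish at every value taken by $\lambda$. Each
determinant is a polynomial of degree at most two in $\lambda$, with coefficients free of $\theta$. At
$\theta=0$ the function $\lambda$ takes three distinct values. So the polynomials vanish identically,
and the test holds for all small $\theta$.

\emph{A variable $U\in\Cb$, and $Z$ or $X$.} Each $2\times2$ determinant is a positive multiple of
$(\lambda-\lambda')(s_\Cb-s_\Cb')$. Here $\lambda,\lambda'$ correspond to two states of $Z$ or of
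$X$, and $s_\Cb,s'_\Cb$ to the two states of $U$. At $\theta=0$ the function $\lambda$ depends on $z$,
and also on $x$ when $X$ is in the support. The test therefore forces $s_\Cb$ not to depend on $U$, and
it holds for all small $\theta$.

\emph{The variables $X$ and $Z$.} This test does not hold at $\theta=0$. Given $\Cb$, the events $Z=0$
and $Z\ne0$ have weights $1-2\eps x$ and $2(1+\eps x)$, which are not proportional as functions of $x$.
\end{proof}

\section{The lower bound for one summation}
\label{sec:main}

The previous sections supply $L-1$ ways of making the removal wrong. It remains to see that no test
rules out two of them.

\begin{theorem}[One summation]\label{thm:main}
For all large $n$ there is a positive distribution $P$ of $n$ variables, with $Z$ ternary and all
others binary, such that:
\begin{enumerate}[label=(\roman*),nosep]
  \item the terms of $F$ are minimal and joins and insertions do not eliminate $Z$, but a rewriting
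    turns $F$ into $P(Y\mid X)$;
  \item every rewriting of $F$ into a summation-free expression uses at least $2^n/n^3$ different
    independences;
  \item every procedure that is sound for the positive distributions on these state spaces, and
    returns a summation-free expression when run on $F$ and $P$, makes at least $2^n/n^3$ tests in that
    run.
\end{enumerate}
\end{theorem}

In (iii) the distribution is fixed before the procedure, which may be designed for this $P$ alone and
give up on all others.

\begin{proof}
The margin \eqref{eq:m0} of $P_t$, and its margins \eqref{eq:mZ} with $j<t$, have the form of
Lemma~\ref{lem:invisible}. In the first case take $\Ub=\Bb_0\cup\{Y\}$, $q=1+\eps ys_0$ and $s=s_0$. In
the second take $\Ub=\Ub_j$, $q=1+\eps d_j$ and $s=s_{j+1}$, which are free of $x$ because
$j+1\le t<L$. The corresponding margins of $P$ are those with $\theta=0$. Fix $\theta>0$ so small that
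the lemma applies to all of them. Then apply Lemma~\ref{lem:mask} to $P,P_0,\dots,P_{L-2}$ with the
windows of Section~\ref{sec:dist}, and keep the same names for the resulting distributions.

By Lemma~\ref{lem:margins} and Proposition~\ref{prop:chain}, a rewriting turns $F$ into $P(Y\mid X)$.
Averaging \eqref{eq:m0} over $\Bb_0$ gives the margins of $P$ and $P_t$ on $\{X,Y,Z\}$:
\begin{equation}\label{eq:xyz}
  \rho\,(1+\eps^{L+2}xyz)\qquad\text{and}\qquad\rho\,(1+\eps^{L+2}xyz)+\eps^{L+2}\theta\,y\psi .
\end{equation}
So $P(y\mid x,z)$ depends on both $x$ and $z$, and $X\nindep Z$. An elimination by joins and
insertions would require $X\indep Z$ \cite[Lemma~4.1 and Corollary~6.1]{lhi}. This proves (i).

The same masking function was added to all the densities, so the densities of $P_t$ and $P$ differ by
$\psi(z)$ times a function free of $z$. By \eqref{eq:xyz} and Lemma~\ref{lem:free},
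\begin{equation}\label{eq:wrong}
  \text{no summation-free expression equals $F$ for both $P$ and $P_t$.}
\end{equation}

Now let a test separate $P$ from $P_t$. Its support lies in some window, since otherwise it fails in
both. It lies in no $\Kb^Y_j$, and in no $\Kb^Z_j$ with $j>t$, since there the margins coincide. By
the choice of $\theta$, it lies neither in $\Kb^0$ nor in a $\Kb^Z_j$ with $j<t$. Hence $t$ is the only
index $j$ for which the support lies in $\Kb^Z_j$. A test therefore separates $P$ from at most one
$P_t$.

Fewer than $L-1$ tests leave some $P_t$ that agrees with $P$ on all of them. A rewriting that uses only
these tests is valid for $P_t$ too. A procedure that makes only these tests runs identically on $P_t$
and returns the same expression. In both cases \eqref{eq:wrong} shows that the result is not
summation-free. Since $L-1\ge2^n/n^3$, this proves (ii) and (iii).
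\end{proof}

The last step is the block sensitivity argument of decision tree complexity \cite{nisan}, and as usual
it survives randomisation. Suppose that a procedure returns a correct summation-free expression for $P$
with probability at least $2/3$, and errs on each $P_t$ with probability at most $1/3$. Run it on $P$
and on $P_t$ with the same random choices. By \eqref{eq:wrong} it makes a separating test with
probability at least $1/3$, so its expected number of tests on $P$ is at least $(L-1)/3$.

\section{Sequences of eliminations}
\label{sec:order}

We turn to the order in which several summation variables are tried. Here no step other than those of
LHI is involved.

For the complete graph with order $Z_1<\dots<Z_k<X<Y$, ID returns $F_{\{1,\dots,k\}}$, where
\[
  F_B:=\sum_{Z_B}P(Y\mid X,Z_B)\prod_{i\in B}P\bigl(Z_i\mid Z_{\{j\in B:\,j<i\}}\bigr).
\]
Call $P$ \emph{faithful up to a pair} when $Z_k=(Z',Z'')$ and the distribution of
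$X,Y,Z_1,\dots,Z_{k-1},Z',Z''$ is positive and faithful to some diagram with directed and bidirected
edges. The procedure is not given this diagram, and its tests treat $Z_k$ as one variable.

\begin{theorem}[The order]\label{thm:order}
Let $k\ge2$, and consider the distributions faithful up to a pair for which the terms of
$F_{\{1,\dots,k\}}$ are minimal. Suppose that for each of them a procedure returns an expression equal
to $F_{\{1,\dots,k\}}$, and a summation-free one whenever the eliminations of LHI remove all $k$
summations in some order. Then for one of them it makes at least $2^{k-1}-1$ tests.
\end{theorem}

\begin{proof}
For $A\subsetneq\{1,\dots,k-1\}$ let $G_A$ have the edges $Z'\to X\to Y$, the edges
$Z_i\leftrightarrow Z_j$ for $i<j<k$, and
\[
  Y\leftarrow Z_i\to Z''\quad(i\in A),\qquad
  Y\leftrightarrow Z_i\leftrightarrow Z''\quad(i<k,\ i\notin A).
\]
Let $G_*$ be $G_\emptyset$ with the further edge $Z'\to Y$. Replace each bidirected edge by a binary
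latent parent, and let $Z'$ be ternary and the other vertices binary. For a directed acyclic graph with
fixed finite state spaces, almost all conditional probability tables give a faithful distribution
\cite{meek}. Choose positive faithful distributions $P_A$ and $P_*$.

The only pairs of variables not linked by an edge are $(X,Z_i)$ with $i<k$ and, in $G_A$, the pair
$(Y,Z_k)$. Every path from $X$ to $Z_i$ passes through the childless vertex $Y$, which is adjacent to
both. So in all these graphs $X\indep Z_i\mid\Cb$ holds exactly when $Y\notin\Cb$. In $G_A$, the paths
of length two show that $Y\indep Z_k\mid\Cb$ requires $\Cb=\{X\}\cup Z_A$. This set also suffices: on a
path from $Y$ to $Z'$ or $Z''$, the vertex after $Y$ is either a conditioned non-collider or an
unconditioned childless collider.

Thus $P_A$ and $P_*$ differ in the single elementary test $Y\indep Z_k\mid X,Z_A$, and the initial
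terms are minimal for both. A test that separates them has $Y$ and $Z_k$ on opposite sides and holds in
$P_A$. By decomposition its conditioning set is $\{X\}\cup Z_A$, so it determines $A$.

For $P_A$ all summations can be removed. Eliminating $Z_i$, $i<k$, from $F_B$ needs only the insertion
of $X$, that is, the independence $X\indep Z_i\mid Z_{B\setminus\{i\}}$, and gives
$F_{B\setminus\{i\}}$ \cite[Lemma~4.1]{lhi}. Proceed in this way to $B=A\cup\{k\}$. Minimisation then
drops $Z_k$ from the term of $Y$, and the term of $Z_k$ sums to one. Finally eliminate the variables of
$Z_A$ as before.

If the run on $P_*$ makes fewer than $2^{k-1}-1$ tests, it coincides with the run on some $P_A$, and
returns a summation-free expression. The run is the same for every positive faithful choice of $P_*$.
By continuity, the expression equals $F_{\{1,\dots,k\}}$ for all positive tables of $G_*$. These
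include the distributions in which $(X,Y,Z')$ has density $\rho$ or $\rho+by\psi$, with $b\ne0$ small,
and all other vertices are independent and uniform. For them $F_{\{1,\dots,k\}}$ is $F$ with $Z'$ in
place of $Z$, which contradicts Lemma~\ref{lem:free}.
\end{proof}

\section{The conditioning set of a join when there are zeros}
\label{sec:zeros}

The last bound shows that the uniqueness of the join set depends on positivity.

Suppose that only the margin on $\{X,Y,Z\}$ is known to be positive, so that $F$ is still defined. Say
that its terms are \emph{joined at} a set $\Cb$, containing neither $Y$ nor $Z$, when
\begin{equation}\label{eq:join}
  P(y\mid x,z)\,P(z)=P(y,z\mid\mathbf c)\qquad\text{whenever }P(x,\mathbf c)>0 .
\end{equation}
Then $F=P(y\mid\mathbf c)$ at these values. For a positive $P$ and minimal terms, only $\Cb=\{X\}$ has
to be tried \cite[Theorem~3.1]{lhi}.

\begin{theorem}[One join]\label{thm:zeros}
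Let $n\ge5$ and $\ell=\lfloor(n-3)/2\rfloor$. There is a family of distributions of $n$ variables with
$O(n)$ states each, positive on $\{X,Y,Z\}$ and making the terms of $F$ minimal, on which every
deterministic algorithm that decides by tests whether the terms are joined at some set makes at least
$\binom{n-3}{\ell}$ tests in the worst case.
\end{theorem}

\begin{proof}
Let $\Wb=\{W_1,\dots,W_{n-3}\}$ be the other variables. Every variable has two coordinates, and the
vector of first coordinates is independent of the vector of second coordinates. Conditional mutual
information is then additive, so a test holds exactly when it holds in both coordinates.

The first coordinates follow Shamir's scheme \cite{shamir}. Let $f$ be a uniformly random polynomial of
degree less than $\ell$ over a prime field of size between $n$ and $2n$, and put $X=f(0)$ and
$W_i=f(i)$. Any $\ell$ of the $W_i$ determine $X$, and fewer are jointly independent of it. Let $Z$ be
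an independent uniform bit, and draw a bit $Y$ from a positive table that depends on both $X$ and $Z$.

The second coordinates are binary. For $P_*$ start from the density
\[
  1+\gamma xz+\gamma z\sum_{\Bb\subseteq\Wb,\ |\Bb|=\ell}\ \prod_{W\in\Bb}w
\]
with $\gamma>0$ small. For $P_\Ab$, where $\Ab\subseteq\Wb$ and $|\Ab|=\ell$, omit the summand
$\Bb=\Ab$. Apply Lemma~\ref{lem:mask} with the windows $\{X,Y,Z\}\cup\Bb$, $|\Bb|=\ell$.

In $P_\Ab$ the terms are joined at $\Ab$, because \eqref{eq:join} holds in each coordinate. In the
first, $\Ab$ determines $X$ and is independent of $Z$. In the second, both sides equal $1/4$. In $P_*$
they are joined nowhere. Indeed, summing \eqref{eq:join} over $y$ gives $Z\indep\Cb$, so that
$X\notin\Cb$ and $|\Cb|<\ell$. Then $\Cb$ is independent of $(X,Y,Z)$, and \eqref{eq:join} would make
$P(y\mid x,z)$ free of $x$.

The margins of $P_\Ab$ and $P_*$ coincide on every window other than that of $\Ab$. So the support of a
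separating test lies in that window and in no other, and each test excludes at most one $\Ab$. The run
on $P_*$ must exclude them all.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For every positive distribution, linearly many tests decide one elimination by joins and insertions
from minimal terms. We have shown that each restriction in this statement is needed by a procedure that
sees only the answers to its tests. Allowing all rewritings, all orders, or zeros raises the cost to
$2^n$ up to a polynomial factor, which is the cost of testing everything. For rewritings, even the
shortest justification of a removal can have this size.

These results do not settle the conjecture of \cite{lhi}, which concerns the independences of a graph.
They show that a proof of it must use properties of d-separation that positive distributions lack in
general. They also concern exact tests and exact equality. The dependences in Theorem~\ref{thm:main}
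are very weak, and we make no claim about approximate simplification.

\appendix

\section{The sets of the chain}
\label{app:sets}

This appendix proves Proposition~\ref{prop:sets}. We use the middle levels theorem \cite{mutze}: for
every $\ell\ge1$, the graph on the subsets of sizes $\ell$ and $\ell+1$ of a set of $2\ell+1$ elements,
in which two subsets are adjacent when one contains the other, has a Hamilton cycle.

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
\emph{The sets.} Let $N=2\ell+1\ge3$, and let $r$ be the least integer with
$\binom{r}{\lfloor r/2\rfloor}\ge N$. Besides $M$, take $N$ variables identified with the residues
modulo $N$, and two further blocks $\Eb_0,\Eb_1$ of $r$ variables each. In the block $\Eb_b$ choose
distinct subsets $\Cb_b(a)$ of size $\lfloor r/2\rfloor$, one for each residue $a$. They are nonempty,
and none contains another.

Let $\Ab_0,\dots,\Ab_{L-1}$, with $L=2\binom N\ell$, be the sets of residues along a Hamilton cycle,
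beginning with one of size $\ell$. Let $\sigma_j$ be the sum of the elements of $\Ab_j$ modulo $N$, and
put
\[
  \Bb_j:=\Ab_j\cup\Cb_{j\bmod2}(\sigma_j)\quad(j<L),\qquad\Bb_L:=\{M\}.
\]

\emph{The links without $M$.} Let $j\le L-2$, and let $e$ and $o$ be the even and the odd member of
$\{j,j+1\}$. Then $\Ab_e=\Ab_o\setminus\{\sigma_o-\sigma_e\}$, so that
\[
  \Ub_j=\Ab_o\cup\Cb_0(\sigma_e)\cup\Cb_1(\sigma_o),\qquad
  \Db_j=\{\sigma_o-\sigma_e\}\cup\Cb_0(\sigma_e)\cup\Cb_1(\sigma_o).
\]
Suppose that $\Bb_i\subseteq\Ub_j$. Then $i<L$ and $\Ab_i\subseteq\Ab_o$. If $i$ is odd, these two sets
have the same size, and $i=o$. If $i$ is even, the block $\Eb_0$ gives $\sigma_i=\sigma_e$, so
$\Ab_i=\Ab_o\setminus\{\sigma_o-\sigma_i\}=\Ab_e$ and $i=e$. Suppose next that $\Db_i\subseteq\Ub_j$.
Then $M\notin\Db_i$, so $i\le L-2$. The parts of $\Db_i$ in the two blocks must be $\Cb_0(\sigma_e)$
and $\Cb_1(\sigma_o)$, and they determine its remaining element. Hence $\Db_i=\Db_j$.

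\emph{The two ends.} For $i,j<L$, the inclusion $\Bb_i\subseteq\Bb_j$ forces the two sets to use the
same block. Then $\Ab_i$ and $\Ab_j$ have the same size, and $i=j$. Moreover, no $\Db_i$ with
$i\le L-2$ lies in a $\Bb_j$, since it meets both blocks. As $\Bb_L$ and $\Db_{L-1}$ contain $M$, this
gives (S3). It also gives (S1) and (S2) for $\Ub_{L-1}=\Bb_{L-1}\cup\{M\}$.

\emph{The length.} Take the largest odd $N$ with $N+2r+1\le n-3$. Raising $N$ by two raises $r$ by at
most one, so at most three variables are left unused. By Stirling's formula and the minimality of $r$,
we have $2^r=O(N\sqrt{\log N})$ and $L=\Theta(2^N/\sqrt N)$. Therefore
$L=\Omega\bigl(2^n/(n^{5/2}\log n)\bigr)$, which exceeds $2^n/n^3+1$ for large $n$.
\end{proof}

\end{document}
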